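\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\csection}[1]{\phantomsection\refstepcounter{section}%
  \begin{center}{\bfseries\large\thesection. #1}\end{center}}
\newcommand{\csubsection}[1]{\phantomsection\refstepcounter{subsection}%
  \begin{center}{\itshape\thesubsection. #1}\end{center}}
\newcommand{\assn}[2]{\medskip\noindent\textbf{Assumption #1: (#2)}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hth}{\widehat\theta^{s}}
\newcommand{\hz}{\widehat z^{\,s}}
\newcommand{\hmin}{\underline h}
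\newcommand{\sd}{\bar\partial}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bfseries A Short Proof of Asymptotic Normality in the Quantile Social
Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the quantile social autoregressive model of Wang, Huang, Lan and Tsai, each
response depends on an unknown quantile of the responses of its peers. Their
main theorem states that a doubly smoothed generalized method of moments
estimator is asymptotically normal. We give a short, self-contained proof
under the same assumptions. An exact identity writes the estimation error as an
inverse matrix times the sample moment at the true parameter. This removes the
separate consistency proof, the pseudo-true parameter and the first-order
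condition. Normality of the moment follows from pairwise covariances and a
count of node triples, so no network central limit theorem is invoked and only
one of the two summability conditions is used. Finally, we show that the
conclusion holds for every minimizer that stays away from the endpoints of the
quantile range, and that this proviso cannot be removed.

\medskip\noindent
Keywords: Asymptotic normality; Generalized method of moments; Local
dependence; Peer effects; Quantile social norm.
\end{abstract}

\csection{INTRODUCTION}

\csubsection{Background and Related Literature}

A model of peer effects must say how the responses of an individual's
neighbours are combined into one number. The classical choice is their mean
\citep{Manski1993,Bramoulle2009}. \citet{Boucher2024} allowed a power mean with
an unknown exponent, while \citet{Houndetoungan2025} and \citet{Herstad2026}
let influence vary across the quantiles or ranks of the peer group.
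\citet{Wang2026}, hereafter WHLT, introduced the quantile social autoregressive
(QSAR) model, in which a single peer quantile matters and its level is a
parameter. They estimate it by the generalized method of moments (GMM), after
smoothing both the instruments and the residuals.

The main result of WHLT, their Theorem 3, is the asymptotic normality of this
estimator. They reach it in stages: local identification, control of a
pseudo-true parameter that carries the smoothing bias, consistency, and an
expansion of the first-order condition. The Gaussian limit is obtained under a
condition modelled on the network central limit theorem of
\citet{Kojevnikov2021}. This description follows the main text of WHLT; we have
not seen their supplement, and we know of no other proof.

Limit theory for nonlinear network models is usually drawn from a general
notion of weak dependence, such as the $\psi$-dependence of
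\citet{Kojevnikov2021} or the functional dependence of \citet{Jiang2025}. For
sums with a finite range of dependence there are older and more elementary
tools. \citet{Barbour1989} and \citet{ChenShao2004} used two nested
neighbourhoods of each summand, and \citet{Tikhomirov1980} carried out the
method of \citet{Stein1972} with characteristic functions. We show that these
tools are enough for the QSAR model.

\csubsection{Novelty, Challenges, and Contributions}

The first difficulty is that the unknown quantile level enters both the
residual and the estimated instruments. We note that the moment equations are
nevertheless \emph{exactly} linear in the estimation error, with a square
coefficient matrix that depends on the parameter only through that scalar
level. The intermediate value theorem then gives a root, so every minimizer is
a root. One uniform approximation of the matrix yields the rate and the limit
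together.

The second difficulty is that smoothing makes the residuals dependent across
the network. We replace them by bounded local variables. The error of the
normal approximation is then controlled by variances of local sums, and thus by
covariances of pairs. A symmetry argument bounds the total by the first of the
two network sums in WHLT's Assumption 9. The second sum is never needed.

Beyond elementary probability, the proof quotes two textbook inequalities,
those of Herbst and Dudley. It quotes no result of WHLT. We do borrow ideas.
The use of secants, of oracle instruments and of log-Sobolev concentration is
due to WHLT. Localization on network balls and the H\"older bound for triples
appear in \citet{Kojevnikov2021}. Obtaining a root of estimating equations as a
fixed point goes back at least to \citet{Aitchison1958}.

One point in the statement needs care. The assumptions say nothing about the
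expected quantiles just outside the parameter range, although smoothing at an
endpoint of that range uses them. We show that a spurious minimizer can occur
at an endpoint, and that nothing else can go wrong. Our theorem therefore
covers every case in which the conclusion of WHLT's theorem is true.

\csubsection{Organization}

Section 2 recalls the model and the estimator and derives the exact identity.
Section 3 lists the assumptions and states the results, and Section 4
concludes. All proofs are in the supplementary material that follows Section 4.

\csection{Model and Moment Conditions}

\csubsection{Notation and the QSAR Model}

For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm,
$\|\cdot\|_{\mathrm F}$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest
absolute entry. The letter $C$ denotes constants that do not depend on $n$ or
on the node, and bounds are asserted for large $n$. We put $L=\log n$.

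A nonrandom directed network on $n$ nodes is given. Node $i$ links to a set
$\mathcal A_i\not\ni i$ of $d_i\geqslant2$ neighbours. Let $\dist(i,j)$ be the
graph distance when directions are ignored. Let $N(i;m)$ and $N^\partial(i;m)$
be the ball and the sphere of radius $m$ about $i$, with $N(i;-1)=\varnothing$.

For $y\in\mR^n$, let $y_i^\dagger(\cdot)$ equal the $j$-th smallest of
$\{y_l:l\in\mathcal A_i\}$ at the knot $(j-1)/(d_i-1)$. Extend it linearly
between knots and by constants outside $[0,1]$. This function is
nondecreasing. Order statistics are monotone in $y$ and commute with adding a
constant, so
\begin{equation}\label{eq:nonexp}
\sup_{v\in\mR}|y_i^\dagger(v)-\tilde y_i^\dagger(v)|
\leqslant\max_{j\in\mathcal A_i}|y_j-\tilde y_j|.
\end{equation}
The QSAR model is
\begin{equation}\label{eq:model}
Y=\lambda_0Y^\dagger(z_0)+X\beta_0+\varepsilon,
\end{equation}
where $X$ is a nonrandom $n\times p$ matrix with rows $X_i^\top$ and $p$ is
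fixed. The parameter $\theta=(\beta^\top,\lambda,z)^\top$ has true value
$\theta_0$. It ranges over the set $\Theta$ on which $\beta$ lies in a compact
set, $c_\lambda\leqslant|\lambda|\leqslant\bar\lambda=1-c_\lambda$, and
$z\in\mathcal Z=[\delta,1-\delta]$; here $c_\lambda,\delta\in(0,1/2)$. By
\eqref{eq:nonexp} and the contraction principle, \eqref{eq:model} has a unique
solution for each $\varepsilon\in\mR^n$, and
\begin{equation}\label{eq:sup}
\|Y\|_\infty\leqslant c_\lambda^{-1}\|X\beta_0+\varepsilon\|_\infty .
\end{equation}
We write $\mu(v)=\E Y^\dagger(v)$.

\csubsection{The Estimator and an Exact Identity}

For a kernel $k$ and a bandwidth $w$, let $K_wF(z)=\int k(u)F(z-wu)\,du$. Each
node has two bandwidths, $h_i$ and $\tau_i$. The smoothed residual is
\[
e(\theta)=Y-\lambda Y^*(z)-X\beta,\qquad Y_i^*=K_{h_i}Y_i^\dagger,
\]
and we abbreviate $e=e(\theta_0)=\varepsilon+\lambda_0\{Y^\dagger(z_0)-Y^*(z_0)\}$.
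Write $\partial$ for the right derivative in $z$. For $b\in\mR^p$, let $Z_b(z)$
be the $n\times(p+2)$ instrument matrix with rows
\[
\bigl(X_i^\top,\ K_{\tau_i}(Xb)_i^\dagger(z),\
\partial K_{\tau_i}(Xb)_i^\dagger(z)\bigr),
\qquad\text{and set}\qquad f_b(\theta)=n^{-1}Z_b(z)^\top e(\theta).
\]
Let $Q_X=n^{-1}X^\top X$, $\hb=Q_X^{-1}n^{-1}X^\top Y$, $\beta^*=\E\hb$ and
$D_\lambda=\operatorname{diag}(I_p,\lambda,\lambda)$. The feasible and oracle
moments of WHLT are
\[
g_n^s(\theta)=D_\lambda f_{\hb}(\theta),\qquad
g_n^{s,0}(\theta)=D_\lambda f_{\beta^*}(\theta).
\]
Let $\Xi_n$ be positive definite matrices with a positive definite probability
limit $\Xi$. The \emph{doubly smoothed GMM estimator} $\hth$ minimizes
$J_n^s=(g_n^s)^\top\Xi_n^{-1}g_n^s$ over a fixed compact set
$\mathcal N\subset\Theta$ that is a neighbourhood of $\theta_0$ in $\mR^{p+2}$.
Its last coordinate is denoted by $\hz$.

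Define the secant $\sd F(z)=\{F(z)-F(z_0)\}/(z-z_0)$, with
$\sd F(z_0)=\partial F(z_0)$. Then
$e(\theta)=e-[X,\,Y^*(z),\,\lambda_0\sd Y^*(z)](\theta-\theta_0)$ and
$Z_b(z)=Z_b(z_0)+(z-z_0)\sd Z_b(z)$. Hence, with no remainder,
\begin{equation}\label{eq:identity}
f_b(\theta)=f_b(\theta_0)-\Gamma_b(z)(\theta-\theta_0),
\end{equation}
where
\[
\Gamma_b(z)=n^{-1}Z_b(z)^\top[X,\,Y^*(z),\,\lambda_0\sd Y^*(z)]
-n^{-1}[\,0,\,0,\,\{\sd Z_b(z)\}^\top e\,].
\]
We shall compare this square matrix with the nonrandom matrix
\[
\Gamma(z)=n^{-1}Z_{\beta^*}(z)^\top[X,\,R(z)],\qquad
R(z)=[\mu(z),\,\lambda_0\sd\mu(z)].
\]

\csection{Theoretical Results}

The nine assumptions below are those of WHLT, with the same numbering.
Subsection 3.1 treats the propagation of shocks and the smoothing bias.
Subsection 3.2 treats the two terms of \eqref{eq:identity} and states the main
theorem.

\csubsection{Propagation and Smoothing Bias}

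Let $\mathcal C$ be the set of stochastic matrices whose $i$-th row is
supported on $\mathcal A_i$ for every $i$. Put
$H(B,B_0)=B(I_n-|\lambda_0|B_0)^{-1}$ and
$\kappa_W=\sup_{B,B_0\in\mathcal C}n^{-1}\sum_{l}\{\sum_iH(B,B_0)_{il}\}^2$.

\assn{1}{Propagation} $\kappa_W=o(n/L^6)$ and $\max_i\|X_i\|=O(L)$.

\assn{2}{Errors} The $\varepsilon_i$ are independent, centred and absolutely
continuous. For one constant $c$, the law of each satisfies the log-Sobolev
inequality $\operatorname{Ent}(F^2)\leqslant2c\,\E(F')^2$ for all Lipschitz $F$.

\medskip\noindent
The only facts about the equilibrium that we need, besides \eqref{eq:sup}, are
the following two deterministic bounds.

\begin{proposition}[Propagation]\label{prop:prop}
Let $Y$ and $\tilde Y$ solve \eqref{eq:model} with errors $\varepsilon$ and
$\tilde\varepsilon$, and let
$\Delta_i=\sup_v|Y_i^\dagger(v)-\tilde Y_i^\dagger(v)|$. Then
\textnormal{(a)}
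$\sum_i\Delta_i\leqslant\sqrt{n\kappa_W}\,\|\varepsilon-\tilde\varepsilon\|$;
and \textnormal{(b)}
$\Delta_i\leqslant c_\lambda^{-1}\bar\lambda^m\|\varepsilon-\tilde\varepsilon\|_\infty$
if $\varepsilon$ and $\tilde\varepsilon$ agree on $N(i;m)$.
\end{proposition}

For the next assumptions, let $Z_P(\lambda,z)$ be $\lambda$ times the last two
columns of $Z_{\beta^*}(z)$, and let
$\mathcal S(\lambda,z)=n^{-1}Z_P(\lambda,z)^\top\{I_n-X(X^\top X)^{-1}X^\top\}R(z)$.

\assn{3}{Relevance} The smallest singular values of $Q_X$ and
$\mathcal S(\lambda,z)$ are bounded away from zero, uniformly over large $n$
and $\theta\in\mathcal N$ with $z\neq z_0$.

\assn{4}{Kernel} $k$ is a symmetric $C^2$ probability density, and $k,k',k''$
are bounded. For some $\nu>0$,
$\int(1+|u|^{2+\nu})(k+|k'|+|k''|)\,du<\infty$.

\assn{5}{Spacings and Size} (i) Consecutive order statistics of
$\{X_j^\top\beta^*:j\in\mathcal A_i\}$ differ by at most $C/d_i$. (ii)
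$\|Q_X\|$, $n^{-1}\|Z_P(\lambda,z)\|_{\mathrm F}^2$ and
$n^{-1}\|R(z)\|_{\mathrm F}^2$ are bounded uniformly over $\theta\in\mathcal N$
with $z\neq z_0$.

\assn{6}{Instrument Bandwidths} Uniformly in $i$, $\tau_i\to0$ and
$\tau_i\gg\max\{L^2(1+\kappa_W)n^{-1/2},\,L^{3/2}(1+\kappa_W)^{1/4}n^{-1/4}\}$.

\assn{7}{Expected Quantiles and Residual Bandwidths} (i) The piecewise linear
function $\mu_i$ has slope at most $C$ on each piece that meets $\mathcal Z$,
and its slope changes by at most $C/d_i$ at each knot in $\mathcal Z$. (ii)
Uniformly in $i$,
$\max\{L^{3/2}\sqrt{(1+\kappa_W)/n},\,d_i^{-1}\}\ll h_i\ll n^{-1/4}$.

\medskip\noindent
Assumptions 3 and 5(ii) extend to $\theta_0$ on letting $z\downarrow z_0$. Put
$\rho=\sqrt{(1+\kappa_W)/n}$, $\tau=\min_i\tau_i$, $\hmin=\min_ih_i$ and
$h=\max_ih_i$. The bandwidth conditions then give
\begin{equation}\label{eq:rates}
\frac{\sqrt n\,L^2\rho^2}{\tau}\to0,\qquad
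\frac{L^3\rho}{\tau^2}\to0,\qquad
\frac{L^{3/2}\rho}{\hmin}\to0,\qquad
h^2\ll n^{-1/2}\leqslant\rho,\qquad d_ih_i\geqslant1 .
\end{equation}
From now on, $I$ is any fixed compact subinterval of $(\delta,1-\delta)$ with
$z_0$ in its interior.

\begin{proposition}[Smoothing bias]\label{prop:bias}
Under Assumptions 1--7, uniformly in $i$ and $z\in I$,
\begin{gather*}
|\E Y_i^*(z)-\mu_i(z)|\leqslant Ch^2,\qquad
|\E\,\partial Y_i^*(z)-\partial\mu_i(z)|\leqslant Ch,\\
|\E e_i|\leqslant Ch^2,\qquad \E|e_i-\varepsilon_i|\leqslant Ch .
\end{gather*}
\end{proposition}

\noindent
Propositions \ref{prop:prop} and \ref{prop:bias} are proved in Sections S.1 and
S.2.

\csubsection{Asymptotic Normality}

Let $G_h^{s,0}=\E\{\partial g_n^{s,0}(\theta_0)/\partial\theta^\top\}$. The next
result, proved in Section S.3, contains all the uniform estimates that we use.

\begin{proposition}[The secant matrix]\label{prop:secant}
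Under Assumptions 1--7:
\begin{itemize}
\item[\textnormal{(a)}] $\sup_{z\in I}\|\Gamma_{\hb}(z)-\Gamma(z)\|=o_p(1)$;
\item[\textnormal{(b)}] $f_{\hb}(\theta_0)-f_{\beta^*}(\theta_0)=o_p(n^{-1/2})$;
\item[\textnormal{(c)}] $\|\Gamma(z)^{-1}\|\leqslant C$ for all
$\theta\in\mathcal N$;
\item[\textnormal{(d)}] $D_{\lambda_0}\Gamma(z)=-G_h^{s,0}+o(1)$ uniformly over
$|z-z_0|\leqslant C_1n^{-1/2}$, for each fixed $C_1$.
\end{itemize}
\end{proposition}

The last two assumptions concern the oracle moment. Let $\vartheta_0=1$ and
$\vartheta_m=h\wedge\bar\lambda^{\lfloor(m-1)/2\rfloor}$ for $m\geqslant1$. With
$\alpha'=\alpha/(\alpha-1)$ and an empty maximum read as zero, define
\[
c_n(m,r;\ell)=\inf_{\alpha>1}
\Bigl\{\frac1n\sum_i\max_{j\in N^\partial(i;m)}
|N(i;r)\setminus N(j;m-1)|^{\ell\alpha}\Bigr\}^{1/\alpha}
\Bigl\{\frac1n\sum_i|N^\partial(i;m)|^{\alpha'}\Bigr\}^{1/\alpha'} .
\]

\assn{8}{Limits} $\Var\{\sqrt n\,g_n^{s,0}(\theta_0)\}\to\Sigma$ and
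$G_h^{s,0}\to G_0$, where $\Sigma$ and $G_0$ are nonsingular.

\assn{9}{Network Growth} There are $q>4$ and integers $r_n\to\infty$ such that
$n^{3/2}L\,\vartheta_{r_n}^{1-1/q}\to0$ and, for $\ell=1,2$,
\[
L^{2+\ell}n^{-\ell/2}\sum_{m\geqslant0}c_n(m,r_n;\ell)\,
\vartheta_m^{1-(2+\ell)/q}\to0 .
\]

\begin{proposition}[The oracle moment]\label{prop:clt}
Under Assumptions 1--9,
$\sqrt n\,g_n^{s,0}(\theta_0)\xrightarrow{d}N(0,\Sigma)$. The case $\ell=2$ of
Assumption 9 is not required.
\end{proposition}

\noindent
The proof is in Section S.4. Combining Propositions \ref{prop:secant} and
\ref{prop:clt} with \eqref{eq:identity} gives Theorem 3 of WHLT; see Section
S.5.

\begin{theorem}[Asymptotic normality]\label{thm:main}
Let Assumptions 1--9 hold, and let $\hth$ be any minimizer of $J_n^s$ over
$\mathcal N$. If $\mathcal N$ has no point with $z=\delta$ or $z=1-\delta$, then
\begin{equation}\label{eq:main}
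\sqrt n(\hth-\theta_0)\xrightarrow{d}N(0,V),
\end{equation}
where
\[
V=(G_0^\top\Xi^{-1}G_0)^{-1}G_0^\top\Xi^{-1}\Sigma\,\Xi^{-1}G_0
(G_0^\top\Xi^{-1}G_0)^{-1}=G_0^{-1}\Sigma(G_0^{-1})^\top .
\]
For an arbitrary $\mathcal N$, \eqref{eq:main} holds if and only if
\begin{equation}\label{eq:interior}
\Prob(\hz\in I)\to1\quad\text{for some compact interval }
I\subset(\delta,1-\delta),
\end{equation}
and there is always a sequence of minimizers that satisfies \eqref{eq:interior}.
\end{theorem}

\noindent\textbf{Remark: (The Endpoints of the Quantile Range)}
The condition on $\mathcal N$ excludes no model, because Assumptions 3 and
5(ii) survive when $\mathcal N$ is shrunk. It holds whenever $\mathcal N$ lies
in the interior of $\Theta$. WHLT do not state it, but the following result
shows that some such convention is needed. Its proof, in Section S.6, plays no
part in the proof of Theorem \ref{thm:main}.

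\begin{proposition}[A spurious endpoint minimizer]\label{prop:example}
There are a sequence of models and a set $\mathcal N$ that satisfy Assumptions
1--9, and minimizers of $J_n^s$ over $\mathcal N$, for which
$\hz\xrightarrow{p}\delta\neq z_0$.
\end{proposition}

\csection{Concluding Remark}

Asymptotic normality in the QSAR model reduces to an exact linear identity, a
maximal inequality and a count of triples. The argument also shows that, with
probability tending to one, the minimizers of $J_n^s$ are the roots of the
moment equations. The choice of weighting matrix, and its iteration, then have
no effect on the set of minimizers. We have not addressed whether the case
$\ell=1$ of Assumption 9 can also be weakened.

\newpage
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\begin{center}{\bfseries\large SUPPLEMENTARY MATERIAL}\end{center}

We use two standard inequalities. First, tensorization and Herbst's argument
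\citep[Chapter 5]{Ledoux2001} show that, under Assumption 2, any
$F:\mR^n\to\mR$ with Euclidean Lipschitz constant $\Lip(F)\leqslant\sigma$
satisfies
\begin{equation}\label{eq:herbst}
\Prob\{|F(\varepsilon)-\E F(\varepsilon)|\geqslant x\}
\leqslant2\exp\{-x^2/(2c\sigma^2)\}.
\end{equation}
Second, let $\zeta_t$ be a centred continuous process on a compact metric space
$(T,\mathsf d)$, with increments of sub-Gaussian norm at most $\mathsf d(t,t')$.
Dudley's inequality \citep[Section 8.1]{Vershynin2018} states that
$\E\sup_t|\zeta_t-\zeta_{t_0}|\leqslant C\int_0^\infty\{\log\mathsf N(x)\}^{1/2}dx$,
where $\mathsf N(x)$ is the number of balls of radius $x$ needed to cover $T$.

We apply them together. Let $T$ be a compact set of diameter at most $d_T$ in a
Euclidean space of fixed dimension. Let $F_t$ be continuous in $t\in T$, with
$\Lip(F_t)\leqslant\sigma$ and $\Lip(F_t-F_{t'})\leqslant\Lambda\|t-t'\|$.
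Taking $\mathsf d(t,t')=C\min(\sigma,\Lambda\|t-t'\|)$ gives
\begin{equation}\label{eq:max}
\E\sup_{t\in T}|F_t(\varepsilon)-\E F_t(\varepsilon)|
\leqslant C\sigma\sqrt{\log(2+\Lambda d_T/\sigma)} .
\end{equation}
We also note that, for bounded continuous $F$,
\begin{equation}\label{eq:deriv}
\partial^mK_wF(z)=w^{-m}\int k^{(m)}(u)F(z-wu)\,du,\qquad m=0,1,2 .
\end{equation}

\csubsection{Proof of Proposition \ref{prop:prop}}

Let the $i$-th row of $B\in\mathcal C$ put all its mass on a neighbour $j$ that
maximizes $|Y_j-\tilde Y_j|$. Read absolute values and inequalities entrywise.
By \eqref{eq:nonexp} and \eqref{eq:model}, $\Delta\leqslant B|Y-\tilde Y|$ and
$|Y-\tilde Y|\leqslant|\lambda_0|\Delta+|\varepsilon-\tilde\varepsilon|$.
Iterating,
\[
\Delta\leqslant\sum_{j\geqslant0}|\lambda_0|^jB^{j+1}|\varepsilon-\tilde\varepsilon|
=H(B,B)|\varepsilon-\tilde\varepsilon| .
\]
Summing the entries and applying the Cauchy--Schwarz inequality gives (a). The
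$i$-th row of $B^{j+1}$ is a probability vector supported on $N(i;j+1)$. In
case (b) the terms with $j<m$ therefore contribute nothing to $\Delta_i$, and
the others form a geometric series.\qed

\csubsection{Proof of Proposition \ref{prop:bias}}

By \eqref{eq:sup} and \eqref{eq:herbst},
$\sup_v|\mu_i(v)|\leqslant\E\|Y\|_\infty\leqslant CL$. An interval of length
$t$ contains at most $d_it+1$ knots, so Assumption 7(i) gives
\begin{equation}\label{eq:slope}
|\partial\mu_i(v)|\leqslant C,\qquad
|\partial\mu_i(v)-\partial\mu_i(z)|\leqslant C(|v-z|+h_i)
\qquad(v,z\in\mathcal Z).
\end{equation}
For $z\in I$ let $\omega(t)=\mu_i(z+t)-\mu_i(z)-t\,\partial\mu_i(z)$. Then
\[
|\omega(t)|\leqslant C(h_i|t|+t^2+L|t|^{2+\nu})\qquad\text{for all }t\in\mR .
\]
Indeed, this follows from \eqref{eq:slope} if $z+t\in\mathcal Z$. Otherwise
$|t|$ is bounded away from zero and $|\omega(t)|\leqslant C(L+|t|)$. Since
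$Lh^\nu\to0$, we obtain
$\int\{k(u)+|k'(u)|\}|\omega(-h_iu)|\,du\leqslant Ch_i^2$. Smoothing by
$K_{h_i}$ reproduces linear functions, so \eqref{eq:deriv} now gives the first
two bounds. The third follows from
$\E e_i=\lambda_0\{\mu_i(z_0)-\E Y_i^*(z_0)\}$. Finally, $Y_i^\dagger$ is
monotone, so $\E|Y_i^\dagger(v)-Y_i^\dagger(z_0)|=|\mu_i(v)-\mu_i(z_0)|$. Hence
\[
\E|e_i-\varepsilon_i|\leqslant\int k(u)|\mu_i(z_0-h_iu)-\mu_i(z_0)|\,du
\leqslant Ch. \tag*{\qed}
\]

\csubsection{Proof of Proposition \ref{prop:secant}}

Regard $Y$, $Y^*$ and $e$ as functions of $\varepsilon$. By Proposition
\ref{prop:prop}(a) and \eqref{eq:deriv}, for $a\in\mR^n$ and $m=0,1,2$,
\begin{equation}\label{eq:lip}
\Lip(n^{-1}a^\top Y)+\Lip(n^{-1}a^\top e)
+\hmin^m\Lip\{n^{-1}a^\top\partial^mY^*(z)\}\leqslant C\rho\|a\|_\infty .
\end{equation}
In particular, $\hb-\beta^*=O_p(L\rho)$ by \eqref{eq:herbst}. For (a) and (b)
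it thus suffices to prove bounds that are uniform over
$\mathcal U=\{b:\|b-\beta^*\|\leqslant C_0L\rho\}$, for each fixed $C_0$.

Assumptions 3 and 5(ii) show that
$\beta^*=\beta_0+\lambda_0Q_X^{-1}n^{-1}X^\top\mu(z_0)$ is bounded. Hence
$\|Xb\|_\infty\leqslant CL$ on $\mathcal U$, and for $b,b'\in\mathcal U$,
\begin{equation}\label{eq:inst}
\|Z_b(z)-Z_{b'}(z)\|_\infty\leqslant\frac{CL}{\tau}\|b-b'\|,\quad
\|\partial Z_b(z)\|_\infty\leqslant\frac{CL}{\tau^2},\quad
\|Z_b(z)\|_\infty\leqslant CL .
\end{equation}
The first two bounds come from \eqref{eq:nonexp} and \eqref{eq:deriv}. The
third holds at $b=\beta^*$ because $(X\beta^*)_i^\dagger$ has bounded slope by
Assumption 5(i), and it extends to $\mathcal U$ because $L^2\rho/\tau\to0$. Also,
$(Xb)_i^\dagger(v)$ is $CnL$-Lipschitz in $(b,v)$, so the entries of $Z_b(z)$
and $\partial Z_b(z)$ are $n^C$-Lipschitz in $(b,z)$.

\step{Part (a).}
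A secant is an average of derivatives. The entries of $\Gamma_b(z)$ are
therefore either nonrandom or built by averaging and adding entries of
\[
n^{-1}Z_b(z)^\top\partial^mY^*(z')\quad(m=0,1),\qquad
n^{-1}\{\partial Z_b(z')\}^\top e,\qquad z'\in I .
\]
Apply \eqref{eq:max} with $t=(b,z,z')$. By \eqref{eq:lip} and \eqref{eq:inst} we
may take $\sigma=CL\rho(\hmin^{-1}+\tau^{-2})$ and $\Lambda=n^C$. Thus
\[
\sup_{b\in\mathcal U,\,z\in I}\|\Gamma_b(z)-\E\Gamma_b(z)\|
=O_p\{L^{3/2}\rho(\hmin^{-1}+\tau^{-2})\}=o_p(1).
\]
By Proposition \ref{prop:bias} and \eqref{eq:inst},
\begin{equation}\label{eq:mean}
\sup_{b\in\mathcal U,\,z\in I}\|\E\Gamma_b(z)-\Gamma(z)\|
\leqslant C(Lh+L^3\rho/\tau+Lh^2/\tau^2)\to0 .
\end{equation}
The three terms account for the smoothing bias, the change from $b$ to
$\beta^*$, and the term containing $\E e$. All the limits follow from
\eqref{eq:rates}.

\step{Part (b).}
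Apply \eqref{eq:max} with $t=b$ to the entries of
$n^{-1}\{Z_b(z_0)-Z_{\beta^*}(z_0)\}^\top e$. Now $\Lambda=CL\rho/\tau$,
$d_T=2C_0L\rho$ and $\sigma=\Lambda d_T$, so no logarithm is lost. The
fluctuation is $O_p(L^2\rho^2/\tau)$, and the mean is $O(L^2\rho h^2/\tau)$.
Both are of smaller order than $n^{-1/2}$ by \eqref{eq:rates}.

\step{Part (c).}
The matrix $D_\lambda\Gamma(z)=n^{-1}[X,Z_P(\lambda,z)]^\top[X,R(z)]$ is bounded
by Assumption 5(ii). The Schur complement of its block $Q_X$ is
$\mathcal S(\lambda,z)$, so its determinant is bounded away from zero by
Assumption 3. Its inverse is therefore bounded, and so is $\Gamma(z)^{-1}$.

\step{Part (d).}
By \eqref{eq:slope} and \eqref{eq:inst},
$\|\Gamma(z)-\Gamma(z_0)\|\leqslant C(L^2|z-z_0|/\tau^2+Lh)$, which tends to zero
uniformly in the stated range. By \eqref{eq:identity}, the Jacobian of
$f_{\beta^*}$ at $\theta_0$ is $-\Gamma_{\beta^*}(z_0)$. The product rule gives
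$G_h^{s,0}=-D_{\lambda_0}\E\Gamma_{\beta^*}(z_0)+O(\|\E f_{\beta^*}(\theta_0)\|)$.
The last term is $O(Lh^2)$, and \eqref{eq:mean} completes the proof.\qed

\csubsection{Proof of Proposition \ref{prop:clt}}

Fix $t\in\mR^{p+2}$ and let $a=Z_{\beta^*}(z_0)D_{\lambda_0}t$. By the
Cram\'er--Wold device it suffices to show that $T=n^{-1/2}\sum_ia_ie_i$ converges
in law to $N(0,t^\top\Sigma t)$. We have $\|a\|_\infty\leqslant CL$ by
\eqref{eq:inst} and $\|a\|^2\leqslant Cn$ by Assumption 5(ii). Thus
$|\E T|\leqslant C\sqrt n\,h^2\to0$, while $\Var T\to t^\top\Sigma t$. Write
$r=r_n$ and $\vartheta(j,l)=\vartheta_{\dist(j,l)}$, with $\vartheta_\infty=0$.

\step{Step 1: Covariances.}
Condition on the event $\|\varepsilon\|_\infty\leqslant L$. By \eqref{eq:herbst},
its complement has probability smaller than every power of $n$, and
$\E T^4\leqslant n^C$ by \eqref{eq:sup}. Conditioning therefore changes the law,
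mean and variance of $T$ by $o(1)$. It keeps the errors independent and keeps
the bound $\E|e_i-\varepsilon_i|\leqslant Ch$. We work under the conditional law
from now on, so that $|e_i|\leqslant CL$.

Let $e_i^{(m)}=\E\{e_i\mid\varepsilon_j,\ j\in N(i;m)\}$. Proposition
\ref{prop:prop}(b) gives $|e_i-e_i^{(m)}|\leqslant CL\bar\lambda^m$. Suppose
$1\leqslant\dist(j,l)<\infty$ and put $m=\lfloor\{\dist(j,l)-1\}/2\rfloor$. Then
$e_j^{(m)}$ and $e_l^{(m)}$ are independent, so
$|\Cov(e_j,e_l)|\leqslant CL^2\bar\lambda^m$. Also, $\varepsilon_j$ and
$\varepsilon_l$ are independent, so $|\Cov(e_j,e_l)|\leqslant CLh$. Including the
case $j=l$, we have
\begin{equation}\label{eq:cov}
|\Cov(e_j,e_l)|\leqslant CL^2\vartheta(j,l).
\end{equation}

\step{Step 2: Counting triples.}
Let $w=\vartheta^{1-3/q}$, and consider the sum of $w(j,l)$ over all triples
$(i,j,l)$ with $\dist(i,j)\leqslant r$. If $l$ is closer to $i$ than to $j$,
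exchanging $i$ and $j$ does not decrease the weight. At the cost of a factor two
we may therefore assume that $\dist(i,l)\geqslant m=\dist(j,l)$, which means
$i\in N(j;r)\setminus N(l;m-1)$. H\"older's inequality bounds the sum by
\begin{align*}
&2\sum_{m\geqslant0}\vartheta_m^{1-3/q}\sum_j|N^\partial(j;m)|
\max_{l\in N^\partial(j;m)}|N(j;r)\setminus N(l;m-1)|\\
&\qquad\leqslant2n\sum_{m\geqslant0}c_n(m,r;1)\vartheta_m^{1-3/q}=o(n^{3/2}).
\end{align*}
Next, $\vartheta(j,j)=1\leqslant d_jh\leqslant\sum_{l\neq j}\vartheta(j,l)$, and
$\vartheta(j,l)\leqslant h^{3/q}w(j,l)$ for $l\neq j$. Hence
$\sum_l\vartheta(j,l)\leqslant2h^{3/q}\sum_lw(j,l)$, and
\begin{equation}\label{eq:triples}
\sum_i\sum_{j,l\in N(i;r)}\vartheta(j,l)=o(h^{3/q}n^{3/2}).
\end{equation}

\step{Step 3: Local sums.}
Assumption 9 gives $\vartheta_r=o(n^{-3/2})$, whereas $h\geqslant1/n$. So
$\vartheta_r=\bar\lambda^{\lfloor(r-1)/2\rfloor}$, and $s=\lfloor r/4\rfloor$
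satisfies $\bar\lambda^s\leqslant Cn^{-3/4}$. Define
\[
U_i=n^{-1/2}a_i(e_i^{(s)}-\E e_i),\quad U=\sum_iU_i,\quad
S_i=\sum_{j\in N(i;2s)}U_j,\quad S_i'=\sum_{j\in N(i;4s)}U_j .
\]
Each $U_i$ is centred and bounded by $u=CL^2n^{-1/2}$. It differs from
$n^{-1/2}a_i(e_i-\E e_i)$ by at most $CL^2n^{-5/4}$. Consequently
$|U-(T-\E T)|\leqslant CL^2n^{-1/4}$, and $\sigma_n^2=\Var U\to t^\top\Sigma t$.
By \eqref{eq:cov}, for any set $A$ of nodes,
\[
\E\Bigl(\sum_{j\in A}U_j\Bigr)^2
\leqslant\frac{CL^4}{n}\sum_{j,l\in A}\vartheta(j,l)+\frac{CL^4|A|^2}{n^{5/2}}
\leqslant\frac{CL^4}{n}\sum_{j,l\in A}\vartheta(j,l),
\]
where the diagonal terms absorb the second summand. Now \eqref{eq:triples} and
$h\leqslant n^{-1/4}$ give
\begin{equation}\label{eq:eta}
\eta_n:=u\sum_i(\E S_i^2+\E S_i'^2)\leqslant CL^6h^{3/q}\to0 .
\end{equation}

\step{Step 4: The characteristic function.}
Since $U_j$ depends only on the errors in $N(j;s)$, the variable $U_i$ is
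independent of $U-S_i$, and $U_iS_i$ is independent of $U-S_i'$. In particular,
$\sigma_n^2=\sum_i\E(U_iS_i)$. Let $\varphi(x)=\E\exp(\ii xU)$ and
$\xi_i=U_iS_i-\E(U_iS_i)$. The two independence relations yield
\begin{align*}
\varphi'(x)+\sigma_n^2x\varphi(x)
&=\ii\sum_i\E\bigl[U_i\exp(\ii xU)\{1-\exp(-\ii xS_i)-\ii xS_i\}\bigr]\\
&\quad-x\sum_i\E\bigl[\xi_i\exp(\ii xU)\{1-\exp(-\ii xS_i')\}\bigr].
\end{align*}
The $i$-th term of the first line is at most $x^2u\,\E S_i^2/2$ in modulus.
Including the factor $x$, that of the second is at most
$x^2u(\E S_i^2\,\E S_i'^2)^{1/2}$. Thus
$|\varphi'(x)+\sigma_n^2x\varphi(x)|\leqslant x^2\eta_n$. Multiplying by
$\exp(\sigma_n^2x^2/2)$ and integrating from zero gives
$|\varphi(x)-\exp(-\sigma_n^2x^2/2)|\leqslant|x|^3\eta_n$, which tends to zero by
\eqref{eq:eta}.\qed

\csubsection{Proof of Theorem \ref{thm:main}}

Choose $\eta>0$ so that the closed ball of radius $\eta$ about $\theta_0$ lies
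in $\mathcal N$ and $I_0=[z_0-\eta,z_0+\eta]\subset I$. Define
\[
\Psi(z)=\theta_0+\Gamma_{\hb}(z)^{-1}f_{\hb}(\theta_0).
\]
By Propositions \ref{prop:secant}(b) and \ref{prop:clt},
$f_{\hb}(\theta_0)=O_p(n^{-1/2})$. By Proposition \ref{prop:secant}(a) and (c),
with probability tending to one $\Psi(z)$ is defined for all
$\theta\in\mathcal N$ with $z\in I$, and uniformly over this set
\begin{equation}\label{eq:Psi}
\Psi(z)-\theta_0=O_p(n^{-1/2}).
\end{equation}
On this set, \eqref{eq:identity} says that $g_n^s(\theta)=0$ if and only if
$\theta=\Psi(z)$.

By \eqref{eq:Psi}, with probability tending to one the last coordinate of
$\Psi$ maps $I_0$ continuously into itself. It then has a fixed point
$\tilde z$, and $\Psi(\tilde z)\in\mathcal N$ is a root of $g_n^s$. This root is
a minimizer that satisfies \eqref{eq:interior}. It also shows that
$\min_{\mathcal N}J_n^s=0$, so every minimizer is a root.

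Now let $\hth$ satisfy \eqref{eq:interior}, enlarging $I$ if necessary so that
$z_0$ is in its interior. With probability tending to one $\hth=\Psi(\hz)$, so
$\hz-z_0=O_p(n^{-1/2})$ by \eqref{eq:Psi}. Proposition \ref{prop:secant}(a) and
(d) give $D_{\lambda_0}\Gamma_{\hb}(\hz)\xrightarrow{p}-G_0$. Therefore
\[
\sqrt n(\hth-\theta_0)
=\{D_{\lambda_0}\Gamma_{\hb}(\hz)\}^{-1}\sqrt n\,g_n^s(\theta_0)
=-G_0^{-1}\sqrt n\,g_n^{s,0}(\theta_0)+o_p(1),
\]
and Proposition \ref{prop:clt} gives \eqref{eq:main}. The two expressions for
$V$ agree because $G_0$ is square and invertible. Conversely, \eqref{eq:main}
implies \eqref{eq:interior}, since $z_0\in(\delta,1-\delta)$. If the compact set
$\mathcal N$ has no point with $z=\delta$ or $z=1-\delta$, then
\eqref{eq:interior} is automatic.\qed

\csubsection{Proof of Proposition \ref{prop:example}}

Take $p=1$, $\theta_0=(1,1/4,1/2)^\top$, $\delta=1/4$, $c_\lambda=1/10$ and
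$\mathcal N=[0,2]\times[1/10,9/10]\times\mathcal Z$. Use the standard normal
kernel, with distribution function $\Phi$, and let $h_i=n^{-0.26}$ and
$\tau_i=n^{-0.1}$. The network consists of identical components. Each has four
groups $P_1,\dots,P_4$ of size $d\asymp n^{0.27}$ and two groups $F_1,F_2$ of the
same even size, of order $n^{0.3}$. A node that links to a group links to all
its members other than itself.
\begin{itemize}
\item On $P_3$, $X_i=0$. On $P_4$, $X_i=-4$. On $P_2$, the $X_i$ are equally
spaced from $1/2$ to $3/2$. All these nodes link to $P_3$.
\item On $P_1$, $X_i=1$. Exactly $\lceil(d-1)/4\rceil-1$ of these nodes link to
$P_4$, and the others link to $P_3$.
\item On each $F_j$, half of the $X_i$ equal $1$ and half equal $-1$. These nodes
link to $P_j$.
\end{itemize}
The errors are $N(0,1)$ on the $F$-groups and $N(0,n^{-6})$ on the $P$-groups.

Up to a uniform error of order $n^{-2}$ in $L^2$, the responses on the
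$P$-groups equal their noiseless values. To this accuracy, $Y_i^\dagger$ is
constant for nodes of the $P$-groups, and $Y_i^\dagger(v)=v+1/2$ on $[0,1]$ for
$i\in F_2$. For $i\in F_1$, it rises from $0$ to $1$ on the last linear piece
that lies strictly to the left of $\delta$, and is constant elsewhere. This
gives Assumption 7(i). The $P$-groups hold a vanishing fraction of the nodes, so
$Q_X\to1$, $\beta^*\to1$ and $\hb\xrightarrow{p}1$, and Assumptions 2, 4 and 5
are immediate.

Components have size $O(n^{0.3})$ and bounded diameter. Hence
$\kappa_W=O(n^{0.3})$, $c_n(0,r;\ell)=O(n^{0.3\ell})$ and
$c_n(m,r;\ell)=O(n^{0.3(\ell+1)})$, the last being zero for large $m$. These
bounds give Assumptions 1, 6 and 7(ii), and also Assumption 9 with $q=10$ and
$r_n=n$. Uniformly on $\mathcal Z$, the rows of $Z_{\beta^*}(z)$ tend to
$(\pm1,1,0)$ on $F_1$ and to $(\pm1,z+1/2,1)$ on $F_2$. The rows of $R(z)$ tend
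to $(1,0)$ and $(z+1/2,1/4)$, respectively. Thus
$\det\mathcal S(\lambda,z)\to\lambda^2/16$ uniformly, which gives Assumption 3.
Assumption 8 follows from Proposition \ref{prop:secant}(c) and (d), and from the
fact that the limiting rows of $Z_{\beta^*}(z_0)$ span $\mR^3$.

Finally, put $z=\delta+hx$ with $x>0$. Then $Y_i^*(z)$ tends to $\Phi(x)$ on $F_1$
and to $3/4$ on $F_2$. Uniformly on compact sets of $(\beta,\lambda,x)$,
\[
f_{\hb}(\theta)\xrightarrow{p}
\Bigl(1-\beta,\ \frac{\gamma_1}2+\frac{3\gamma_2}8,\ \frac{\gamma_2}2\Bigr)^\top,
\qquad\gamma_1=\frac14-\lambda\Phi(x),\quad\gamma_2=\frac14-\frac{3\lambda}4 .
\]
The limit has a zero with nonsingular Jacobian at
$(\beta,\lambda,x)=(1,1/3,\Phi^{-1}(3/4))$. By Brouwer's theorem, with
probability tending to one $f_{\hb}$ has a zero in any fixed small ball about
this point. That zero lies in $\mathcal N$, minimizes $J_n^s$, and has
$z=\delta+O(h)$.\qed

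\end{document}
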